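\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\Large\bf A short proof of the stationary heavy-traffic limit\\
for a state-dependent queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi, Miyazawa and Sakuma obtained the heavy-traffic limit of the
stationary queue length for a single-server queue driven by two renewal
processes whose speeds depend on the queue length. They assumed finite third
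moments and a density condition on subsequential limits, and conjectured that
the latter is redundant. We give a short proof which needs neither assumption.
It rests on one Taylor expansion over one unit of time, and uses no Palm
calculus and no process limit.

We assume that the renewal intervals have finite variances, not both zero, that
the speeds are bounded above and away from zero, and that the scaled drift and
variance converge uniformly to bounded, almost everywhere continuous functions.
Then the density condition always holds, and the scaled stationary
distributions converge to an explicit law if the limiting drift has a negative
upper limit at infinity.

Their theorem also asserts a converse when the drift has a limit at infinity.
We show that this converse is false in one case, namely when that limit is zero
and the candidate density is integrable, and we prove it in all other cases.
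\end{abstract}

\noindent{\bf Keywords:} state-dependent queue, multi-level queue, heavy
traffic, stationary distribution, basic adjoint relationship, discontinuous
coefficients.

\section{Introduction}\label{sec:intro}

Consider a single-server queue in which the interarrival and service clocks run
at speeds chosen according to the number of customers present. In heavy traffic
its queue length should behave like a reflected diffusion with drift $b$ and
variance $\sigma^2$, so its scaled stationary distribution should have a limit
with density proportional to
\begin{equation}\label{eq:w}
 w(u)=\frac1{\sigma^2(u)}\exp\Big(\int_0^u\beta(v)\,dv\Big),
 \qquad \beta=\frac{2b}{\sigma^2}.
\end{equation}
There are two obstacles to a proof. The queue length alone is not Markov, and
$b$ and $\sigma^2$ may jump, as they do under threshold control.

Miyazawa \cite{Mi2level} studied the stationary limit for a related queue with
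one threshold. Atar and Miyazawa \cite{AM} proved the process limit for the
multi-level queue, whose speeds are step functions with finitely many steps.
Process limits for networks, under Lipschitz type conditions, are given in
\cite{MiGJN}. Stationary distributions for general speeds are treated by
Kobayashi, Miyazawa and Sakuma \cite{KMS}, who extend their multi-level study
\cite{KMS0}. Their main theorem \cite[Theorem 3.2]{KMS} assumes finite third
moments, the existence of $b_\infty=\lim_{u\to\infty}b(u)$, and a \emph{density
condition}: every vague subsequential limit of the scaled stationary
distributions has a density. It states that these distributions converge to the
normalization of \eqref{eq:w} if and only if $b_\infty<0$. We know of no other
proof in this generality.

Under hypotheses weaker than those of \cite{KMS}, listed in
Section~\ref{sec:prelim} and involving only second moments, we prove the
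following.
\begin{enumerate}[i)]
\item Every vague subsequential limit has a density which is a multiple of $w$.
So the density condition always holds. This was proved for multi-level queues
in \cite[Theorem 3.3]{KMS}, and its removal in general was conjectured in
\cite[Remark 3.3]{KMS}.
\item If $\limsup_{u\to\infty}b(u)<0$, the scaled stationary distributions are
tight and converge to the normalization of $w$. This contains
\cite[Theorem 3.1]{KMS} and the ``if'' parts of
\cite[Theorems 3.2 and 3.3]{KMS}.
\item The ``only if'' part is true except when $b_\infty=0$ and $w$ is
integrable. In that case it is false, because both convergence and escape of
all mass to infinity occur. The full equivalence is recovered if convergence is
required of \emph{every} admissible sequence of queues with the given limiting
coefficients.
\end{enumerate}

The proof in \cite{KMS} follows the basic adjoint relationship (BAR) approach
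of \cite{BDM,Mi2level}. It uses Palm distributions and exponential test
functions, which have implicitly defined exponents and are cut off at a queue
level. The expansion takes twelve lemmas, and the cut leaves a Palm term which
is removed by the density condition. We use smooth test functions and compare
the stationary queue at times $0$ and $1$. All changes in this interval are
dominated by one square integrable random variable which does not depend on the
heavy-traffic index. This gives an asymptotic BAR in three short lemmas. The
existence of the density, its form and tightness are all read off from that one
relation. No result of \cite{KMS} is used.

Several ingredients are borrowed. Correcting the queue length by the residual
times comes from the decomposition of Daley and Miyazawa \cite{DM}, which is
applied to the multi-level queue in \cite{AM}. Braverman and Scully
\cite{BStutorial} use this ``compensated queue length'' in the stationary
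equation of the ordinary $GI/G/1$ queue, assuming third moments; see also
\cite{BS} for Taylor expansion of the BAR. Equating a one-step stationary
increment to zero is the classical drift method (see \cite{ES}). Handling
discontinuous coefficients by showing that the limit does not charge their
discontinuities is the strategy of Krylov and Liptser \cite{KL}. Our density
bound is an elementary one-dimensional form of the regularity argument for
invariant measures in \cite{BKR}. What we add is the way these are combined over
a fixed time interval, and the results on the density condition, the moments
and the converse.

Section~\ref{sec:prelim} describes the model and Section~\ref{sec:main} states
the results. The asymptotic BAR is derived in Section~\ref{sec:BAR} and applied
in Section~\ref{sec:proofs}. The Appendix proves that the stationary
distributions exist and are unique.

\section{Preliminaries and assumptions}\label{sec:prelim}

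We write $\R_+=[0,\infty)$, $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$.

\subsection{Basic facts}

Vague convergence on $\R_+$ means convergence of the integrals of all
continuous functions with compact support in $\R_+$. Such functions need not
vanish at $0$. We use three standard facts (see \cite{Ka} for the first and
the third).
\begin{itemize}
\item[(F1)] Every sequence of probability measures on $\R_+$ has a subsequence
converging vaguely to a measure $\tilde\nu$ of mass at most one, and the
convergence is weak if the mass is one. Along this subsequence, the integrals
of any bounded, compactly supported, $\tilde\nu$-a.e.\ continuous Borel
function converge to its $\tilde\nu$-integral.
\item[(F2)] If real random variables $\xi_0,\xi_1$ have the same law and
$\E|\xi_1-\xi_0|<\infty$, then $\E[\xi_1-\xi_0]=0$. (Truncate both at $\pm m$
and let $m\to\infty$, using dominated convergence.)
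\item[(F3)] If $\{Z_n\}$ is uniformly integrable, and $\{\xi_n\}$ is uniformly
bounded and tends to $0$ in probability, then $\E|Z_n\xi_n|\to0$.
\end{itemize}

\subsection{Sequence of state-dependent queues}

Let $\{T_A(i);i\ge1\}$ and $\{T_S(i);i\ge1\}$ be independent sequences of
i.i.d.\ copies of positive random variables $T_A$ and $T_S$. When the $n$-th
queue holds $\ell$ customers, its arrival speed is $\lambda^{(n)}(\ell)$ and
its service speed is $\mu^{(n)}(\ell)$. An empty queue gives no service, so we
set $\mu^{(n)}(0)=0$. We assume:
\begin{itemize}
\item[(A1)] $T_A$ and $T_S$ have mean $1$ and finite variances $\sigma_A^2$ and
$\sigma_S^2$, with $\sigma_A^2+\sigma_S^2>0$.
\item[(A2)] There are constants $0<\kappa\le K<\infty$ such that, for all $n$,
$\lambda^{(n)}(\ell)\in[\kappa,K]$ for $\ell\ge0$ and
$\mu^{(n)}(\ell)\in[\kappa,K]$ for $\ell\ge1$.
\end{itemize}

We omit the index $n$ from random quantities. The state
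$X(t)=(L(t),R_e(t),R_d(t))\in\Z_+\times(0,\infty)^2$ consists of the queue
length and two residual times, and $X(0)$ is independent of the two sequences.
The residual times decrease at rates $\lambda^{(n)}(L(t))$ and
$\mu^{(n)}(L(t))$. When $R_e$ reaches $0$, a customer arrives and $R_e$ is
\emph{reset} to the next unused $T_A(i)$. When $R_d$ reaches $0$, a customer
departs and $R_d$ is reset to the next unused $T_S(i)$. The speeds are bounded,
so resets do not accumulate, and these rules define a right-continuous,
piecewise deterministic strong Markov process. Let $N_e(t)$ and $N_d(t)$ count
the arrivals and departures in $(0,t]$. Then $L(t)=L(0)+N_e(t)-N_d(t)$ and
\begin{equation}\label{eq:dyn}
\begin{aligned}
 R_e(t)&=R_e(0)+\sum_{i=1}^{N_e(t)}T_A(i)-U(t),
 &\quad U(t)&=\int_0^t\lambda^{(n)}(L(s))\,ds,\\
 R_d(t)&=R_d(0)+\sum_{i=1}^{N_d(t)}T_S(i)-V(t),
 &\quad V(t)&=\int_0^t\mu^{(n)}(L(s))\,ds.
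\end{aligned}
\end{equation}

The next condition serves only to provide a stationary distribution.
\begin{itemize}
\item[(S)] $T_A$ is unbounded, and
$\limsup_{\ell\to\infty}(\lambda^{(n)}(\ell)-\mu^{(n)}(\ell))<0$ for each $n$.
\end{itemize}

\begin{lemma}\label{lem:stable}
Under {\rm(A1)}, {\rm(A2)} and {\rm(S)}, the process $X$ has exactly one
stationary distribution for each $n$.
\end{lemma}

This is proved in the Appendix. It plays no part in the proof of
Theorem~\ref{thm:main}.

\subsection{Heavy-traffic condition}

Throughout, $r=n^{-1/2}$. For $\ell\ge0$, put
\[
 b^{(n)}(\ell)=r^{-1}\big(\lambda^{(n)}(\ell)-\mu^{(n)}(\ell)\big),\qquad
 a^{(n)}(\ell)=\sigma_A^2\lambda^{(n)}(\ell)+\sigma_S^2\mu^{(n)}(\ell).
\]
\begin{itemize}
\item[(A3)] There are bounded Borel functions $b$ and $\sigma^2$ on $\R_+$,
continuous Lebesgue-a.e.\ and with $\inf\sigma^2>0$, such that
\[
 \lim_{n\to\infty}\ \sup_{\ell\ge1}
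 \Big(|b^{(n)}(\ell)-b(r\ell)|+|a^{(n)}(\ell)-\sigma^2(r\ell)|\Big)=0.
\]
\end{itemize}
By (A2) and (A3), $B=\sup_{n\ge1}\sup_{\ell\ge1}|b^{(n)}(\ell)|$ is finite. At
the boundary we have instead $\kappa/r\le b^{(n)}(0)\le K/r$.

\begin{remark}\label{rem:compare}
The process $X$ is the one studied in \cite{KMS}, where $\mu^{(n)}(0)$ is given
a dummy value that does not enter the dynamics. Conditions (2.a)--(2.f) of that
paper imply ours. Indeed, (2.b) and (2.c) give (A1), and (2.d) and (2.e) give
(S). Condition (2.f) gives, uniformly in $\ell$ (with $\ell\ge1$ for
$\mu^{(n)}$),
\begin{equation}\label{eq:KMSf}
 \lambda^{(n)}(\ell)=\lambda(r\ell)+r\lambda^*(r\ell)+o(r),\qquad
 \mu^{(n)}(\ell)=\lambda(r\ell)+r\mu^*(r\ell)+o(r),
\end{equation}
where $\lambda,\lambda^*,\mu^*$ are bounded above and away from zero and have
finitely many discontinuities in each bounded interval. Together with the
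bounds (2.a) for each fixed $n$, this yields (A2). It also yields (A3), with
$b=\lambda^*-\mu^*$ and $\sigma^2=(\sigma_A^2+\sigma_S^2)\lambda$.
\end{remark}

\section{Main results}\label{sec:main}

Let $\nu^{(n)}$ be the law of $rL(0)$ under a stationary distribution of the
$n$-th queue. With $w$ as in \eqref{eq:w}, put
$C=\int_0^\infty w(u)\,du\in(0,\infty]$. When $C<\infty$, let $\nu$ be the
probability measure with density $w/C$.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}, and that a stationary distribution is given for each
$n$.
\begin{enumerate}[\rm(i)]
\item Every vague subsequential limit of $\{\nu^{(n)}\}$ has a density, which
is a nonnegative constant multiple of $w$.
\item If $\limsup_{u\to\infty}b(u)<0$, then $C<\infty$ and $\nu^{(n)}\to\nu$
weakly.
\item If $C=\infty$, then $\nu^{(n)}([0,x])\to0$ for every $x<\infty$.
\end{enumerate}
\end{theorem}

The second theorem says how far negative drift is necessary.

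\begin{theorem}\label{thm:converse}
Assume {\rm(A1)--(A3)} and {\rm(S)}, and that
$b_\infty=\lim_{u\to\infty}b(u)$ exists.
\begin{enumerate}[\rm(i)]
\item Suppose that $b_\infty\ne0$ or $C=\infty$. Then $\nu^{(n)}$ converges
weakly if and only if $b_\infty<0$, and the limit is then $\nu$.
\item Suppose that $b_\infty=0$ and $C<\infty$. Then the service speeds can be
changed by $o(r)$, uniformly in $\ell$, so that $\nu^{(n)}\to\nu$ weakly. They
can also be changed in this way so that $\nu^{(n)}\to0$ vaguely. Both changes
preserve the assumptions, with the same $b$ and $\sigma^2$.
\end{enumerate}
Hence $b_\infty<0$ if and only if weak convergence holds for every sequence of
queues satisfying {\rm(A1)--(A3)} and {\rm(S)} with the given $T_A$, $T_S$,
$b$ and $\sigma^2$.
\end{theorem}

Part (ii) contradicts the ``only if'' assertion of \cite[Theorem 3.2]{KMS}.
Here is a counterexample which can be checked by direct computation.

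\begin{example}\label{ex:counter}
Let $T_A$ and $T_S$ be exponential with mean $1$, and let
\[
 \lambda^{(n)}(\ell)=1+r\quad(\ell\ge0),\qquad
 \mu^{(n)}(\ell)=(1+r)(1+r^2)\,\frac{1+r(\ell+2)}{1+r\ell}\quad(\ell\ge1).
\]
As $\ell\to\infty$, $\lambda^{(n)}(\ell)-\mu^{(n)}(\ell)\to-(1+r)r^2<0$.
Conditions (2.a)--(2.g) of \cite{KMS} hold with $\lambda=\lambda^*=1$ and
$\mu^*(u)=1+2(1+u)^{-1}1(u>0)$. Thus $b(u)=-2/(1+u)$ for $u>0$, $\sigma^2=2$,
$b_\infty=0$ and $w(u)/C=(1+u)^{-2}$. The stationary queue length is a
birth-and-death process, and its product formula telescopes:
\[
 \PP[L(0)=\ell]\ \propto\
 \frac{(1+r^2)^{-\ell}}{(1+r(\ell+1))(1+r(\ell+2))},\qquad \ell\ge0.
\]
At $\ell=\lfloor u/r\rfloor$ the right side is at most $(1+u)^{-2}$ and
converges to $(1+u)^{-2}$. By dominated convergence, $\nu^{(n)}\to\nu$ weakly.
So the density condition and the convergence both hold, although $b_\infty=0$.
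\end{example}

\begin{remark}
The gap in \cite{KMS} is in the last display of its Section 5.2. The point
beyond which $b>-\varepsilon$ depends on $\varepsilon$, and cannot be held
fixed as $\varepsilon\downarrow0$. The changes made in
Theorem~\ref{thm:converse}(ii) also preserve conditions (2.a)--(2.g) of
\cite{KMS}, so $C<\infty$ alone does not imply convergence, contrary to
\cite[Remark 3.1]{KMS}. For a multi-level queue with finitely many levels, $b$
is eventually constant. Then $b_\infty=0$ forces $C=\infty$, and
Theorem~\ref{thm:converse}(i) gives the equivalence exactly as stated in
\cite{KMS}.
\end{remark}

\section{Asymptotic BAR}\label{sec:BAR}

In this section (A1)--(A3) hold and $X$ is stationary. All the queues are
driven by the same two sequences $\{T_A(i)\}$ and $\{T_S(i)\}$.

\subsection{One unit of time}

Write $N_e,N_d,U,V$ for the values of these processes at time $1$, and put
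\[
 W(t)=L(t)-R_e(t)+R_d(t),\qquad
 M_e=\sum_{i=1}^{N_e}(1-T_A(i)),\qquad M_d=\sum_{i=1}^{N_d}(1-T_S(i)).
\]
Let $M=M_e-M_d$ and $J=W(1)-W(0)$. Rearranging \eqref{eq:dyn} gives
\begin{gather}
 N_e=U+M_e+R_e(1)-R_e(0),\qquad N_d=V+M_d+R_d(1)-R_d(0),\label{eq:N}\\
 J=U-V+M,\qquad U-V=r\int_0^1b^{(n)}(L(s))\,ds.\label{eq:J}
\end{gather}
Let $\tau_A=\min\{k;\,T_A(1)+\dots+T_A(k)>K\}$, define $\tau_S$ likewise, and
set
\[
 D=K+\sum_{i=1}^{\tau_A}(1+T_A(i))+\sum_{i=1}^{\tau_S}(1+T_S(i)).
\]
This variable does not depend on $n$. Since $U,V\in[0,K]$, we have
$N_e\le\tau_A$ and $N_d\le\tau_S$. Therefore
\begin{equation}\label{eq:dom}
 |J|,\quad |M|,\quad |R_e(1)-R_e(0)|,\quad |R_d(1)-R_d(0)|,\quad
 \sup_{s\le1}|L(s)-L(0)|\quad\text{are at most }D.
\end{equation}

\begin{lemma}\label{lem:wald}
We have $\E[D^2]<\infty$, $\E[M_e\mid X(0)]=\E[M_d\mid X(0)]=0$, and
\[
 \E[M^2\mid X(0)]=\E[\sigma_A^2N_e+\sigma_S^2N_d\mid X(0)].
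\]
\end{lemma}

\begin{proof}
The event $\{\tau_A\ge i\}$ is independent of $T_A(i)$, and by Markov's
inequality its probability is at most $e^K(\E[e^{-T_A}])^{i-1}$. So the $L^2$
norms of $(1+T_A(i))1(\tau_A\ge i)$ are summable in $i$. The same holds for
$T_S$, and hence $\E[D^2]<\infty$.

The other claims are Wald's identities. Number the resets in order of time,
putting the arrival first in a tie. Let $\mathcal G_k$ be generated by $X(0)$
and the values drawn at the first $k$ resets. The time and the type of the
$k$-th reset are $\mathcal G_{k-1}$-measurable. Given $\mathcal G_{k-1}$, the
value drawn has the law of $T_A$ or $T_S$, according to the type. Thus the
contributions of the resets to $M$ are martingale differences, with conditional
variance $\sigma_A^2$ for an arrival in $(0,1]$, $\sigma_S^2$ for a departure
in $(0,1]$, and $0$ otherwise. Their contributions to $M_e$ and to $M_d$ are
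martingale differences too. All partial sums are bounded in absolute value by
$D$, so orthogonality and dominated convergence give the claims.
\end{proof}

\subsection{Idle probability and residual times}

The boundary term of the BAR will have the coefficient
$c^{(n)}=b^{(n)}(0)\,\PP[L(0)=0]\ge0$.

\begin{lemma}\label{lem:apriori}
{\rm(i)} $c^{(n)}\le B$. Consequently $\PP[L(0)=0]\le rB/\kappa$ and
$\E|U-V|\le2rB$.

\noindent{\rm(ii)} $R_e(0)$ and $R_d(0)$ are uniformly integrable as $n$
varies.
\end{lemma}

\begin{proof}
(i) By (F2), \eqref{eq:J} and Lemma~\ref{lem:wald},
$0=\E[J]=r\E[b^{(n)}(L(0))]\ge r(c^{(n)}-B)$. The two consequences follow from
$b^{(n)}(0)\ge\kappa/r$ and $\E|b^{(n)}(L(0))|\le c^{(n)}+B$.

(ii) For $y>0$, following the path of $R_e$ gives
\[
 (R_e(1)-y)^+-(R_e(0)-y)^+
 =\sum_{i=1}^{N_e}(T_A(i)-y)^+-\int_0^1\lambda^{(n)}(L(s))1(R_e(s)>y)\,ds.
\]
The left side has mean zero by (F2), and the sum is at most $(D-y)^+$. This and
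the same argument for $R_d$ show that
\[
 \kappa\,\PP[R_e(0)>y]\le\E[(D-y)^+],\qquad
 \kappa\,\PP[R_d(0)>y,\,L(0)>0]\le\E[(D-y)^+].
\]
For $j\ge1$, on the event $\{L(t)=0,\,N_d(t)=j\}$ the server has been idle
since the $j$-th departure. So $R_d(t)=T_S(j)$ on this event, and the event
does not depend on the value of $T_S(j)$. Summing over $j$ and using
stationarity, we get
\[
 \PP[R_d(0)>y,\,L(0)=0]\le\PP[T_S>y]+\PP[N_d(t)=0],
\]
and the last term vanishes as $t\to\infty$. Hence the tails of both residual
times are bounded by $\kappa^{-1}\E[(D-y)^+]+\PP[T_S>y]$. This function does
not depend on $n$, and it is integrable over $y>0$ because $\E[D^2]<\infty$.
\end{proof}

\subsection{The expansion}

\begin{lemma}[Asymptotic BAR]\label{lem:BAR}
If $g\in C^2(\R)$ and $g,g',g''$ are bounded, then
\begin{equation}\label{eq:BAR}
 \int_{\R_+}\Big(bg+\frac12\sigma^2g'\Big)\,d\nu^{(n)}+c^{(n)}g(0)
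 \longrightarrow0,\qquad n\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
Put $f(u)=\int_0^ug(v)\,dv$, $Y_t=rW(t)$ and $Z=R_e(0)+R_d(0)+D$. By
Lemma~\ref{lem:apriori}(ii), $Z$ is uniformly integrable as $n$ varies. The
constants in $O(\cdot)$ below are nonrandom and do not depend on $n$. By
Taylor's formula and \eqref{eq:dom},
\[
 r^{-2}\big(f(Y_1)-f(Y_0)\big)
 =r^{-1}g(Y_0)J+\tfrac12g'(Y_0)J^2+O\big(D^2(1\wedge rD)\big).
\]
The left side has mean zero by (F2). The mean of the remainder tends to $0$ by
dominated convergence, and $\E[g(Y_0)M]=0$. Hence
\begin{equation}\label{eq:taylor}
 \E\big[r^{-1}g(Y_0)(U-V)\big]+\tfrac12\E\big[g'(Y_0)J^2\big]=o(1).
\end{equation}

Consider the second term. We have $|J^2-M^2|\le2D|U-V|$, and
$\E[(U-V)^2]\le K\,\E|U-V|\to0$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:wald} therefore give
\[
 \E[g'(Y_0)J^2]=\E\big[g'(Y_0)(\sigma_A^2N_e+\sigma_S^2N_d)\big]+o(1).
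\]
Here $N_e$ can be replaced by $U$. Indeed, by \eqref{eq:N},
Lemma~\ref{lem:wald} and then stationarity,
\[
 \E[g'(Y_0)(N_e-U)]=\E\big[g'(Y_0)(R_e(1)-R_e(0))\big]
 =\E\big[(g'(Y_0)-g'(Y_1))R_e(1)\big].
\]
The last expression is $O(\E[(1\wedge rD)Z])$, which tends to $0$ by (F3). In
the same way $N_d$ can be replaced by $V$. So \eqref{eq:taylor} becomes
\begin{equation}\label{eq:almost}
 \E\int_0^1\Big(b^{(n)}(L(s))\,g(Y_0)+\tfrac12a^{(n)}(L(s))\,g'(Y_0)\Big)ds
 =o(1).
\end{equation}

Finally, replace $Y_0$ by $rL(s)$ in \eqref{eq:almost}. We have
$|Y_0-rL(s)|\le rZ$ and $|b^{(n)}(\ell)|\le B+r^{-1}K\,1(\ell=0)$, and
$a^{(n)}$ is uniformly bounded. So the error is
\[
 O\big(\E[Z(r+I)]\big),\qquad\text{where } I=\int_0^11(L(s)=0)\,ds.
\]
It tends to $0$ by (F3), because $\E[I]=\PP[L(0)=0]\to0$. By stationarity we
are left with
\[
 \E\Big[b^{(n)}(L(0))\,g(rL(0))+\tfrac12a^{(n)}(L(0))\,g'(rL(0))\Big]=o(1).
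\]
The event $\{L(0)=0\}$ contributes $c^{(n)}g(0)+o(1)$. By (A3) and
$\nu^{(n)}(\{0\})\to0$, its complement contributes the integral in
\eqref{eq:BAR} up to $o(1)$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

(i) Suppose that $\nu^{(n)}\to\tilde\nu$ vaguely along a subsequence. Passing
to a further subsequence, assume that $c^{(n)}\to c\in[0,B]$. Let
$\psi\in C^1(\R)$ be nonnegative with compact support, and put
$\Psi(u)=\int_u^\infty\psi(v)\,dv$. For $g=-\Psi$, \eqref{eq:BAR} reads
\begin{equation}\label{eq:psi}
 \frac12\int\sigma^2\psi\,d\nu^{(n)}=\int b\Psi\,d\nu^{(n)}+c\Psi(0)+o(1).
\end{equation}
Since $0\le\Psi\le\Psi(0)$ on $\R_+$ and $\psi$ is continuous, it follows that
\[
 \frac12(\inf\sigma^2)\int\psi\,d\tilde\nu
 \le(\sup|b|+c)\int_0^\infty\psi(v)\,dv.
\]
As $\psi$ is arbitrary and need not vanish at $0$, the measure $\tilde\nu$ is
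dominated by a multiple of Lebesgue measure on all of $\R_+$. So it has a
bounded density $p$.

In particular, $b$ and $\sigma^2$ are continuous $\tilde\nu$-a.e. Both $\psi$
and $\Psi$ vanish for large $u$, so (F1) lets us pass to the limit in
\eqref{eq:psi}. By Fubini's theorem, the result is
\[
 \int_0^\infty\psi(v)\Big(\frac12\sigma^2(v)p(v)-Q(v)\Big)dv=0,
 \qquad\text{where } Q(v)=c+\int_0^vb(u)p(u)\,du.
\]
Hence $\frac12\sigma^2p=Q$ a.e., and so $Q'=bp=\beta Q$ a.e. The locally
Lipschitz function $Q(v)\exp(-\int_0^v\beta(u)\,du)$ is therefore constant and
equal to $c$. That is, $p=2cw$ a.e.

\medskip\noindent
(ii) Choose $\delta,x_0>0$ such that $b\le-\delta$ on $[x_0,\infty)$. Fix a
smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$
on $[2,\infty)$. For $x\ge x_0$, \eqref{eq:BAR} with $g(u)=\chi(u/x)$ gives
\[
 \delta\limsup_{n\to\infty}\nu^{(n)}([2x,\infty))
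 \le\frac{(\sup\sigma^2)(\sup\chi')}{2x}.
\]
So $\{\nu^{(n)}\}$ is tight, and every vague subsequential limit has mass one.
By (i), $C<\infty$ and every such limit equals $\nu$. Thus $\nu^{(n)}\to\nu$
weakly.

\medskip\noindent
(iii) If $C=\infty$, the only integrable multiple of $w$ is $0$. By (i), every
vague subsequential limit is then zero, so $\nu^{(n)}\to0$ vaguely. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

(i) If $b_\infty<0$, apply Theorem~\ref{thm:main}(ii). Otherwise $C=\infty$.
This is assumed when $b_\infty=0$, and when $b_\infty>0$ it holds because $w$
is bounded away from zero. Theorem~\ref{thm:main}(iii) then rules out weak
convergence.

\medskip\noindent
(ii) For each integer $k\ge1$ we modify the service speeds in two ways. Each
modification preserves (S) and (A2), with $K+1$ in place of $K$, and leaves
$\sigma^2$ unchanged. In each case, $\nu^{(n,k)}$ denotes the scaled stationary
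distribution of the modified queue.

First, add $r/k$ to $\mu^{(n)}(\ell)$ for all $\ell\ge1$. The limiting drift
becomes $b-1/k$. By Theorem~\ref{thm:main}(ii), as $n\to\infty$,
$\nu^{(n,k)}$ converges weakly to the law $\nu_k$ with density proportional to
\[
 w(u)\exp\Big(-\frac2k\int_0^u\frac{dv}{\sigma^2(v)}\Big).
\]
Since $C<\infty$, monotone convergence gives $\nu_k\to\nu$ as $k\to\infty$.
Weak convergence is metrizable, so $\nu^{(n,k_n)}\to\nu$ if $k_n\to\infty$
slowly enough. The speeds have changed by $r/k_n=o(r)$.

Second, return to the original speeds, and replace $\mu^{(n)}(\ell)$ by
$\lambda^{(n)}(\ell)$ for the finitely many $\ell$ with $k<r\ell\le n$. Since
$b_\infty=0$, (A3) now holds with the drift $b\,1_{[0,k]}$, for which the
normalizing constant is infinite. By Theorem~\ref{thm:main}(iii),
$\nu^{(n,k)}([0,k])\to0$ as $n\to\infty$. So $\nu^{(n,k_n)}([0,k_n])\to0$ if
$k_n\to\infty$ slowly enough. The speeds have changed by at most
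$r(\sup_{u>k_n}|b(u)|+o(1))=o(r)$.

A uniform change of order $o(r)$ does not affect (A3), so (ii) is proved. The
last assertion of the theorem follows from (i) and (ii). \qed

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma \ref{lem:stable}}

We use the usual regenerative argument (compare \cite[Chapter VI]{As}). Fix $n$
and an arbitrary initial state.

\medskip\noindent
{\it Step 1: a frequently visited set.}
By (S), there are an integer $m\ge1$ and $\delta>0$ such that
$\lambda^{(n)}(\ell)-\mu^{(n)}(\ell)\le-\delta$ for $\ell>m$. Since
$U(t),V(t)\le Kt$, the strong law for renewal processes gives
$N_e(t)=U(t)+o(t)$ and $N_d(t)=V(t)+o(t)$ a.s. Hence
\[
 0\le L(t)\le(K+\delta)\int_0^t1(L(s)\le m)\,ds-\delta t+o(t),
\]
and the lower long-run fraction of time with $L\le m$ is at least
$\delta/(K+\delta)$. The time in $[0,t]$ during which $R_e>y$ is at most
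$\kappa^{-1}(R_e(0)+\sum_{i\le N_e(t)}(T_A(i)-y)^+)$. Its upper long-run
fraction is therefore at most $(K/\kappa)\E[(T_A-y)^+]$. The same bound, with
$T_S$, holds for the time during which $R_d>y$ and $L>0$. So for a sufficiently
large constant $y\ge1$, the set
\[
 G=\{L\le m,\ R_e\le y,\ R_d\,1(L>0)\le y\}
\]
a.s.\ has a positive lower long-run fraction of time.

\medskip\noindent
{\it Step 2: arrivals to an empty system.}
Let $H(t)$ count the arrival times $s\in(0,t]$ with $L(s-)=0$. Since $T_A$ is
unbounded and $\E[T_S]=1\le y$, we can choose $z$ such that
\[
 q=\PP[K(m+1)y/\kappa<T_A\le z]\;\PP[T_S\le y]^m>0.
\]
Put $t_0=(y+z)/\kappa$. We claim that $\PP[H(t_0)\ge1]\ge q$ from every state
in $G$. If $L(0)=0$, the first arrival is counted by $H$. Otherwise, suppose
that $K(m+1)y/\kappa<T_A(1)\le z$ and $T_S(1),\dots,T_S(m)\le y$. The initial
customers and the first new one then need at most $(m+1)y$ units of work. They
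all leave before the second arrival, which occurs by time $t_0$. This proves
the claim.

The strong Markov property, applied at successive visits to $G$ at least $t_0$
apart, now gives $H(\infty)=\infty$ a.s. Moreover,
\[
 q\,\E\int_0^t1(X(s)\in G)\,ds\le\E\int_0^t\big(H(s+t_0)-H(s)\big)ds
 \le t_0\,\E[H(t+t_0)].
\]
By Step 1 and Fatou's lemma, $\liminf_{t\to\infty}\E[H(t)]/t>0$.

\medskip\noindent
{\it Step 3: regeneration.}
At each time counted by $H$, from the second one on, the state is distributed
as $(1,T_A,T_S)$ with independent components, and is independent of the earlier
path of $L$. These times cut $X$ into identically distributed cycles with
i.i.d.\ lengths. The cycles are one-dependent, since neighbours share only the
value of $R_d$ frozen during the idle period. By Step 2 and the elementary
renewal theorem, the mean cycle length is finite.

Let $\pi$ be the expected occupation measure of a cycle divided by this mean.
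Apply the strong law to the even and the odd cycles separately, and then use
bounded convergence. For every bounded measurable $F$ and every state $x$, this
gives
\[
 \frac1t\int_0^tP_sF(x)\,ds\to\int F\,d\pi,\qquad t\to\infty,
\]
where $\{P_s\}$ is the transition semigroup of $X$. Replacing $F$ by $P_uF$
does not change the limit of the left side, so $\pi$ is stationary. Integrating
over $x$ with respect to any stationary distribution shows that it equals
$\pi$. \qed

\end{document}
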